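# Output rank and zero-error capacity bounds for random quantum channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a Haar-random quantum channel from $M_n$ to $M_k$ with $m$ Kraus operators. We prove that, almost surely, its minimum output rank is multiplicative on all tensor powers. Its Shannon capacity is therefore at most $k$ divided by this rank, and exceeds its independence number by a factor of at most $4km/n$. When $n$ is at least a fixed fraction of $km$, this determines the zero-error classical capacity to within a bounded number of bits, and for certain dimensions it determines it exactly. If in addition $m\le k$, we determine the zero-error quantum capacity to within a bounded number of qubits, with probability exponentially close to one in $k$. On such channels, the quantum complexity, Lovász and Haemers bounds can all be too large by an arbitrary factor.

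## I. Introduction

The zero-error capacity of a classical channel, introduced by Shannon [1], depends on the independence numbers of all strong powers of its confusability graph. It is hard to estimate even for a typical graph. A uniformly random graph on $n$ vertices has independence number of order $\log n$, and Alon [2] conjectured that its Shannon capacity has the same order. The Lovász bound [3] gives only order $\sqrt n$.

Duan, Severini and Winter [4] extended this theory to a quantum channel $\Phi$, replacing the graph by an operator system $\mathcal S_\Phi$. Here the passage from the independence number $\alpha(\Phi)$ to the Shannon capacity $\Theta(\Phi)$ is harder still, because codewords may be entangled across uses. Two channels without any zero-error capacity can even have positive capacity together [5], [6]. Levene, Paulsen and Todorov [7] bounded $\Theta(\Phi)$ by the *quantum complexity* $\gamma(\Phi)$, the least output dimension of a channel with the same operator system, and by its variant $\beta(\Phi)$. They constructed channels for which these bounds beat the quantum Lovász number of [4]. Further general bounds were given in [8] and [9].

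Our aim is to find the capacity of a *typical* channel with prescribed output dimension. Let $\Phi:M_n\to M_k$ be induced by a Haar-random isometry $\mathbb C^n\to\mathbb C^k\otimes\mathbb C^m$. Set $\tau=n/(km)$, and let $u$ be the least positive integer with $(k-u)(m-u)<n$. We will show (Theorem V.1) that, almost surely,
$$
\frac{\tau}{4}\cdot\frac ku\ \le\ \alpha(\Phi)\ \le\ \Theta(\Phi)\ \le\ \frac ku .
$$
Thus arbitrarily long entangled codes gain at most $2+\log(1/\tau)$ bits per use over one-shot codes. The estimate is sharp up to a constant when $\tau$ is bounded below, which is a standard regime for random channels [10], [11]. It leaves a growing gap when $\tau\to0$. If $n>(k-u)m$, we obtain $\Theta(\Phi)<\alpha(\Phi)+1$, and if moreover $u$ divides $k$, then $\Theta(\Phi)=k/u$. For $\tau$ bounded below and $m\le k$, we also show that, with high probability, a single use of $\Phi$ carries an exact quantum code of dimension proportional to $k/u$ (Theorem V.2).

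For instance, if $m=k$ is a multiple of $4$ and $n=9k^2/16$, then $2\le\Theta(\Phi)<4$ almost surely. For the same channels, the bounds of [4], [7], [8] and [9] tend to infinity with $k$, as does the ordinary classical capacity.

The number $u$ is the least rank of an output state of $\Phi$, and the upper bound rests on the fact that this rank is almost surely multiplicative on *all* tensor powers (Theorem III.4). This holds in all dimensions, and also for products of $\Phi$ with its complex conjugate. By contrast, the minimum output rank is not multiplicative in general [12], and conjugate random pairs violate additivity of the minimum output Rényi entropies of order $p\ge1$ in suitable dimensions [10], [13]. Montanaro [14] and Fukuda and Nechita [11] obtained weak forms of additivity for powers of random channels. The closest earlier result known to us is due to Cubitt, Chen and Harrow [6], who showed that almost every matrix space of sufficiently large dimension has no tensor power orthogonal to a rank one matrix. We use their method of passing from one example to almost all.

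Section II introduces the parameters and proves lower bounds valid for every channel. Section III treats tensor powers, and Section IV constructs quantum codes. The capacity estimates are assembled in Section V, and the Appendix compares them with earlier bounds.

We write $M_{k,m}$ for the complex $k\times m$ matrices, with inner product $\langle X,Y\rangle=\operatorname{tr}(Y^*X)$. The operator, Hilbert–Schmidt and trace norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$. A *Gaussian matrix* has independent standard complex Gaussian entries, and $\log$ has base two.

## II. Channel parameters

Throughout, $n,k,m$ are positive integers with $n\le km$. A channel *of type $(n,k,m)$* is a map $\Phi(X)=\sum_{i=1}^mA_iXA_i^*$, where $A_i\in M_{k,n}$ and $\sum_iA_i^*A_i=I$. Its operator system is $\mathcal S_\Phi=\operatorname{span}\{A_i^*A_j\}$, and its conjugate $\overline\Phi$ has Kraus operators $\overline{A_i}$. The formula
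$$
Jx=[A_1x\ \cdots\ A_mx]
$$
defines an isometry $J:\mathbb C^n\to M_{k,m}$, whose range we denote by $\mathcal V_\Phi$. Under the Kronecker product, $\mathcal V_{\Phi\otimes\Psi}=\mathcal V_\Phi\otimes\mathcal V_\Psi$.

We consider three parameters.

(a) The *independence number* $\alpha(\Phi)$ is the largest $N$ for which there are non-zero $X_1,\dots,X_N\in\mathcal V_\Phi$ with $X_i^*X_j=0$ whenever $i\ne j$.

(b) The *quantum code dimension* $\alpha_q(\Phi)$ is defined in the same way, with the additional requirement $X_1^*X_1=\dots=X_N^*X_N$.

(c) For a non-zero matrix space $\mathcal W$, let $\mu(\mathcal W)$ be the least rank of a non-zero element. The *minimum output rank* of $\Phi$ is $\mu(\Phi)=\mu(\mathcal V_\Phi)$.

The first two are supermultiplicative, and we set
$$
\Theta(\Phi)=\lim_{r\to\infty}\alpha(\Phi^{\otimes r})^{1/r},\qquad
\Theta_q(\Phi)=\lim_{r\to\infty}\alpha_q(\Phi^{\otimes r})^{1/r}.
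$$
The zero-error classical and quantum capacities are $\log\Theta(\Phi)$ and $\log\Theta_q(\Phi)$. Clearly $\alpha\le\Theta$ and $\alpha_q\le\Theta_q\le\Theta$.

The words *random* and *almost every* refer to the unitarily invariant probability measure on isometries $J$. Under this measure, $\mathcal V_\Phi$ is distributed as the span of $n$ independent Gaussian matrices. We reserve the notation
$$
\tau=\frac n{km},\qquad c=km-n,\qquad u=\min\{s\ge1:\ s(k+m-s)>c\}.
$$
The last inequality is equivalent to $(k-s)(m-s)<n$. Hence
$$
u\le\min\{k,m\},\qquad n\le(k-u+1)(m-u+1),\qquad c<u(k+m).\tag{1}
$$

**Remark II.1.** **(i)** We have $\Phi(xx^*)=(Jx)(Jx)^*$, and the entries of $(Jx)^*(Jy)$ are the numbers $x^*A_i^*A_jy$. Thus (a) agrees with the definition in [4], (b) is the Knill–Laflamme condition [15], and (c) is the least rank of an output state.

**(ii)** For $1\le s\le\min\{k,m\}$, the matrices of rank at most $s$ in $M_{k,m}$ form an algebraic cone of dimension $s(k+m-s)$ [16, Proposition 12.2]. By the projective dimension theorem, every subspace of smaller codimension contains a non-zero element of this cone. In particular, $\mu(\Phi)\le u$ for every channel of type $(n,k,m)$.

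The next observation is the quantum form of Shannon's packing argument.

**Proposition II.2.** *If $\Phi:M_n\to M_k$ is a channel, then $\alpha(\Phi)\mu(\Phi)\le k$.*

*Proof.* The matrices in (a) have pairwise orthogonal ranges in $\mathbb C^k$, each of dimension at least $\mu(\Phi)$. ∎

In the other direction, we refine the greedy construction of Knill, Laflamme and Viola [17] by choosing codewords of small output rank.

**Proposition II.3.** *Let $\Phi$ be any channel of type $(n,k,m)$.*

(i) *We have $\alpha(\Phi)>\dfrac{n}{2m(u+1)}\ge\dfrac{\tau k}{4u}$.*

(ii) *If $s$ is a positive integer with $sm>c$, then every $s$-dimensional subspace of $\mathbb C^k$ contains the range of a non-zero element of $\mathcal V_\Phi$. Hence $\alpha(\Phi)\ge\lfloor k/s\rfloor$.*

*Proof.* (i) We construct subspaces $U_j\subseteq\mathbb C^k$ of dimensions $k_j$, starting from $U_0=\mathbb C^k$. Suppose that $k_jm>c$, and let $s_j$ be the least positive integer with $s_j(k_j+m-s_j)>c$. Then $s_j\le\min\{k_j,m\}$.

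Among the matrices with range in $U_j$, those in $\mathcal V_\Phi$ form a subspace of codimension at most $c$. By Remark II.1 (ii), this subspace contains a non-zero $X_j$ of rank at most $s_j$. Choose $U_{j+1}\subseteq U_j$ of dimension $k_j-s_j$, orthogonal to the range of $X_j$.

The process stops at the first $N$ with $k_Nm\le c$. Then $\alpha(\Phi)\ge N$ and $k-k_N\ge n/m$. Minimality of $s_j$ gives $(s_j-1)(k_{j+1}+m)\le c$, so by (1),
$$
s_j(k_{j+1}+m)\le c+k+m<(u+1)(k+m).
$$
Since $s_j\le m$, we also have $2(k_{j+1}+m)\ge k_j+k_{j+1}+m$. Therefore
$$
2N(u+1)(k+m)>\sum_{j<N}(k_j-k_{j+1})(k_j+k_{j+1}+m)=(k-k_N)(k+k_N+m)\ge\frac nm(k+m).
$$

(ii) The matrices with range in the given subspace form a space of dimension $sm$, which exceeds the codimension of $\mathcal V_\Phi$. Apply this to $\lfloor k/s\rfloor$ pairwise orthogonal subspaces. ∎

## III. The minimum output rank of tensor powers

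We first find one matrix space whose tensor powers can be controlled. Index rows and columns from zero, and identify $X\in M_{k,m}$ with the polynomial $\sum_{i,j}X_{i,j}\xi^i\zeta^j$. For $1\le w\le\min\{k,m\}$, let $\mathcal R_w\subseteq M_{k,m}$ consist of the polynomials divisible by $(1-\xi\zeta)^{w-1}$. Then
$$
\dim\mathcal R_w=(k-w+1)(m-w+1).
$$
This is an instance of a construction of Roth [18], and of Cubitt, Montanaro and Winter [19], which places a code of large distance on each diagonal.

For a matrix space $\mathcal W$, we view elements of $\mathcal R_w\otimes\mathcal W$ as block matrices $X=[X_{i,j}]$ with blocks in $\mathcal W$. The *$d$-th diagonal* consists of the blocks with $i-j=d$.

**Lemma III.1.** *Every non-zero diagonal of an element of $\mathcal R_w\otimes\mathcal W$ contains at least $w$ non-zero blocks.*

*Proof.* Multiplication by $\xi\zeta$ preserves $i-j$, so the part of the polynomial on the $d$-th diagonal is itself divisible by $(1-\xi\zeta)^{w-1}$. Setting $\zeta=1$, we see that $\sum_iX_{i,i-d}\xi^i$ is divisible by $(1-\xi)^{w-1}$. Applying powers of $\xi\,\partial/\partial\xi$ and evaluating at $1$ gives
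$$
\sum_i i^aX_{i,i-d}=0,\qquad 0\le a\le w-2.
$$
If at most $w-1$ blocks are non-zero, the invertibility of Vandermonde matrices forces all of them to vanish. ∎

Call a matrix space *intersecting* if $X^{\mathsf T}Y\ne0$ for all its non-zero elements $X,Y$.

**Proposition III.2.** *Let $\mathcal W$ be a non-zero matrix space.*

(i) *We have $\mu(\mathcal R_w\otimes\mathcal W)\ge w\,\mu(\mathcal W)$.*

(ii) *If $2w>k$ and $\mathcal W$ is intersecting, then $\mathcal R_w\otimes\mathcal W$ is intersecting.*

*Proof.* Let $X\in\mathcal R_w\otimes\mathcal W$ be non-zero, and let $d$ be the largest index of a non-zero diagonal of $X$.

(i) By Lemma III.1, there are $i_1<\dots<i_w$ with $X_{i_a,i_a-d}\ne0$ for each $a$. By maximality of $d$, the submatrix $[X_{i_a,i_b-d}]_{a,b=1}^w$ is block upper triangular. Its rank is at least the sum of the ranks of its diagonal blocks, and hence at least $w\mu(\mathcal W)$.

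(ii) Let $Y$ be another non-zero element, and let $d'$ be the smallest index of a non-zero diagonal of $Y$. Since $2w>k$, there is a row $i$ with $X_{i,i-d}\ne0$ and $Y_{i,i-d'}\ne0$. The $(i-d,i-d')$ block of $X^{\mathsf T}Y$ is
$$
\sum_a (X_{a,i-d})^{\mathsf T}\,Y_{a,i-d'} .
$$
The first factor vanishes for $a>i$, and the second for $a<i$. The remaining term is non-zero because $\mathcal W$ is intersecting. ∎

The following form of the argument in [6] transfers these properties to random channels.

**Lemma III.3.** *Let $E=\mathbb C^a$, let $\mathbb P$ be a finite product of complex projective spaces, and let $\mathcal Z\subseteq E\times E\times\mathbb P$ be Zariski closed. If the fibre of $\mathcal Z$ over some point of $E\times E$ is empty, then its fibre over $(Z,\overline Z)$ is empty for Lebesgue almost every $Z\in E$.*

*Proof.* By the main theorem of elimination theory [16, Lecture 3], the projection of $\mathcal Z$ to $E\times E$ is Zariski closed. It is a proper subset, so some non-zero polynomial $f$ vanishes on it. The polynomial $f(A+iB,A-iB)$ in $A$ and $B$ is also non-zero, since the substitution is invertible. Its real zeros therefore form a null set. ∎

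**Theorem III.4.** *Fix a channel $\Psi$. For almost every channel $\Phi$ of type $(n,k,m)$,*
$$
\mu\big(\Phi^{\otimes r}\otimes\overline\Phi^{\,\otimes r'}\otimes\Psi\big)=u^{r+r'}\mu(\Psi)\qquad\text{for all integers }r,r'\ge0.
$$
*In particular, almost surely $\mu(\Phi^{\otimes r})=u^r$ for all $r$.*

*Proof.* The inequality $\le$ follows from Remark II.1 (ii) by taking Kronecker products.

For the converse, fix $r$ and $r'$. For $Z=(Z_1,\dots,Z_n)\in M_{k,m}^n$, define $L_Z:\mathbb C^n\to M_{k,m}$ by $L_Zx=\sum_ix_iZ_i$. Let $J_\Psi$ be the isometry of $\Psi$, and let $\mathcal Z$ consist of the triples $(Z,Z',[x])$ such that
$$
\operatorname{rank}\big((L_Z^{\otimes r}\otimes L_{Z'}^{\otimes r'}\otimes J_\Psi)x\big)<u^{r+r'}\mu(\Psi).
$$
This set is defined by the vanishing of minors, which are homogeneous in $x$, so it is Zariski closed.

By (1), we can choose $Z=Z'$ to be a linearly independent $n$-tuple in $\mathcal R_u$. The displayed map is then injective, with range in $\mathcal R_u^{\otimes(r+r')}\otimes\mathcal V_\Psi$. Repeated use of Proposition III.2 (i) shows that the fibre over this point is empty.

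By Lemma III.3, the fibre over $(Z,\overline Z)$ is almost surely empty when $Z$ is Gaussian. The range of $L_Z$ is then distributed as $\mathcal V_\Phi$, and the range of $L_{\overline Z}$ is its conjugate. This proves the claim for the given $r,r'$, and there are only countably many such pairs. ∎

**Proposition III.5.** *Suppose that $n\le\lceil l/2\rceil(m-\lfloor l/2\rfloor)$ for some integer $1\le l\le k$. Then $\Theta(\Phi)=1$ for almost every channel of type $(n,k,m)$. This applies if $2u>k$, and also if $n\le\frac14m\min\{k,m\}$.*

*Proof.* Put $w=\lfloor l/2\rfloor+1$ and form $\mathcal R_w$ in $M_{l,m}$. It has dimension at least $n$, and all its tensor powers are intersecting by Proposition III.2 (ii). Embed it in $M_{k,m}$ by adding zero rows.

For fixed $r$, consider the closed set of all $(Z,Z',[x],[y])$ with
$$
(L_{Z'}^{\otimes r}x)^{\mathsf T}(L_Z^{\otimes r}y)=0.
$$
Its fibre is empty when $Z=Z'$ is a linearly independent tuple in $\mathcal R_w$. Emptiness of the fibre over $(Z,\overline Z)$ implies that $X^*Y\ne0$ for all non-zero $X,Y$ in the range of $L_Z^{\otimes r}$. Thus Lemma III.3 gives $\alpha(\Phi^{\otimes r})=1$ almost surely, for every $r$.

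For the last assertion, take $l=k$ and $l=\min\{k,m\}$, respectively. ∎

## IV. Quantum codes for random channels

The general existence theorem of [17] provides a quantum code of dimension about $n/m^4=\tau k/m^3$. We show that a random channel with $\tau$ bounded below has one of dimension proportional to $k/m$. We start with an approximate code and correct it inside $\mathcal V_\Phi$. The corrections are controlled by a trace norm estimate in the spirit of Kashin's theorem [20], and the iteration is that of Graves [21].

We use two standard facts about an $a\times b$ Gaussian matrix $G$.

**(G1)** There is an absolute constant $C\ge1$ such that, if $a\ge b$ and $t>0$, then with probability at least $1-2e^{-t^2}$ all singular values of $G$ lie within $C(\sqrt b+t)$ of $\sqrt a$. See [22, Theorem 4.6.1], whose net argument applies equally over $\mathbb C$.

**(G2)** If $f$ is $1$-Lipschitz for $\|\cdot\|_2$ and $f(G)\le0$ with probability at least $1/2$, then $f(G)>t$ with probability at most $e^{-t^2}$, for every $t>0$. This is Gaussian concentration [23].

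Fix $\delta\in(0,1]$ and suppose that $n\ge\delta km$. Define
$$
\Lambda=(1+2C)\sqrt{2/\delta},\qquad \rho=\frac1{8\Lambda},\qquad \eta=\frac{\delta}{512\ln(5/\rho)},\qquad K=\frac1{\eta\rho}.
$$
Let $0<\varepsilon\le\delta/512$ be sufficiently small in terms of $\delta$ alone, and set
$$
N=\lfloor\varepsilon k/m\rfloor,\qquad h=Nm,\qquad p=n-N.
$$
In the two lemmas below we assume that $N\ge2$. Then
$$
2\le h\le\varepsilon k,\qquad \delta km/2\le p\le km,\qquad p\ge\delta/\varepsilon,\qquad p/128\ge2\varepsilon k.\tag{2}
$$

**Lemma IV.1.** *Let $Q\in M_k$ be a fixed projection of rank $h$, and let $\mathcal Y\subseteq M_{k,m}$ be the orthogonal complement of $p$ independent Gaussian matrices. With probability at least $1-4e^{-2\varepsilon k}$, the following holds. For every $1\le j\le N$ and all orthonormal $Y_1,\dots,Y_j\in\mathcal Y$, the matrix $(I-Q)[Y_1\ \cdots\ Y_j]$ has more than $\eta jm$ singular values that are at least $\rho/\sqrt m$.*

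*Proof.* Write $\mathcal Y=\ker\Gamma$, where $\Gamma:M_{k,m}\to\mathbb C^p$ is a $p\times km$ Gaussian matrix. By (G1) and (2), we have $\|\Gamma\|\le\Lambda\sqrt p$ except with probability $2e^{-km}\le2e^{-2\varepsilon k}$.

Fix $j$ and put $l=\lfloor\eta jm\rfloor\le h$. Let $\mathcal P_j$ be the set of projections $R\ge Q$ of rank $h+l$. Each has the form $Q+SS^*$, where $S\in M_{k,l}$ is an isometry. These isometries lie in the unit ball of a normed space of real dimension $2kl$, so a volume comparison gives a $(\rho/2)$-net of them with at most $(5/\rho)^{2kl}$ elements. Hence $\mathcal P_j$ has an operator norm $\rho$-net $\mathcal N_j$ with
$$
|\mathcal N_j|\le(5/\rho)^{2kl}\le e^{\delta jkm/256}\le e^{pj/128}.
$$

For $R\in\mathcal N_j$, the space $RM_{k,m}$ has dimension at most $2\varepsilon km\le4\varepsilon p/\delta$. For small $\varepsilon$, (G1) with $t=2$ and (2) show that, with probability at least $1/2$, the restriction of $\Gamma$ to this space is bounded below by $\sqrt p/2$. Define
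$$
f_R(\Gamma)=\max_X\Big(\tfrac12\sqrt p\,\|X\|_2-\|\Gamma X\|_2\Big),
$$
where $X$ ranges over the contractions from $\mathbb C^j$ to the Hilbert space $RM_{k,m}$. This function is $1$-Lipschitz, since $\|(\Gamma-\Gamma')X\|_2\le\|\Gamma-\Gamma'\|_2$. By (G2), we have $f_R(\Gamma)\le\sqrt{pj}/8$ except with probability $e^{-pj/64}$. Summing over $R$ and $j$, the total failure probability is at most
$$
\sum_{j\ge1}e^{-pj/128}\le2e^{-2\varepsilon k}.
$$

Assume that none of these failures occurs. Let $Y_1,\dots,Y_j\in\mathcal Y$ be orthonormal, and set
$$
a(R)=\Big(\sum_i\|(I-R)Y_i\|_2^2\Big)^{1/2}.
$$
For $R\in\mathcal N_j$, the map $X:e_i\mapsto RY_i$ is a contraction with $\|X\|_2\ge\sqrt j-a(R)$. Since $\Gamma(Y_i)=0$, we also have $\|\Gamma X\|_2\le\Lambda\sqrt p\,a(R)$. The bound on $f_R$ gives
$$
\tfrac12\big(\sqrt j-a(R)\big)-\Lambda a(R)\le\tfrac18\sqrt j ,
$$
so $a(R)\ge\sqrt j/(4\Lambda)=2\rho\sqrt j$. Approximation by the net yields $a(R)\ge\rho\sqrt j$ for every $R\in\mathcal P_j$.

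Let $t_1\ge\dots\ge t_{jm}$ be the singular values of $(I-Q)[Y_1\ \cdots\ Y_j]$. Choose $R$ so that $R-Q$ projects onto the span of $l$ leading left singular vectors, taken in the range of $I-Q$. Then $\sum_{i>l}t_i^2=a(R)^2\ge\rho^2j$, and therefore $t_{l+1}\ge\rho/\sqrt m$. ∎

We now regard a matrix in $M_{k,h}$ as a row of $N$ blocks in $M_{k,m}$.

**Lemma IV.2.** *Suppose that the conclusion of Lemma IV.1 holds. For every $E\in M_{k,h}$ with $QE=E$, there is $\Delta\in M_{k,h}$, with all blocks in $\mathcal Y^\perp$, such that $Q\Delta=E$ and $\|\Delta\|\le2K\|E\|$.*

*Proof.* We claim that every $Y=[Y_1\ \cdots\ Y_N]$ with blocks in $\mathcal Y$ satisfies
$$
\|Y\|_1\le K\|(I-Q)Y\|_1.\tag{3}
$$
Multiplying on the right by $U\otimes I_m$ for a suitable unitary $U\in M_N$, we may assume that the $Y_i$ are pairwise orthogonal. Put $s_i=\|Y_i\|_2$. Each block has rank at most $m$, so $\|Y\|_1\le\sqrt m\sum_is_i$.

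Suppose that exactly $j\ge1$ of the $s_i$ exceed $x>0$, and let $T$ be the row of the corresponding normalised blocks. Then $YY^*\ge x^2TT^*$. By Lemma IV.1 and the monotonicity of eigenvalues, $(I-Q)Y$ has at least $\eta jm$ singular values that are at least $x\rho/\sqrt m$. Integrating this count over $x$ gives
$$
\|(I-Q)Y\|_1\ge\frac\rho{\sqrt m}\int_0^\infty\eta m\,|\{i:s_i>x\}|\,dx=\eta\rho\sqrt m\sum_is_i ,
$$
which proves (3).

By (3), the functional $(I-Q)Y\mapsto-\langle Y,E\rangle$ is well defined, and its norm with respect to $\|\cdot\|_1$ is at most $K\|E\|$. The Hahn–Banach theorem gives $F\in M_{k,h}$ with $\|F\|\le K\|E\|$ and $\langle(I-Q)Y,F\rangle=-\langle Y,E\rangle$ for all such $Y$. Set $\Delta=E+(I-Q)F$. Then $\Delta$ is orthogonal to every such $Y$, so its blocks lie in $\mathcal Y^\perp$. The other two properties are immediate, as $K\ge1$. ∎

**Theorem IV.3.** *For each $\delta\in(0,1]$ there is $\varepsilon>0$ such that, whenever $n\ge\delta km$, a random channel of type $(n,k,m)$ satisfies $\alpha_q(\Phi)\ge\lfloor\varepsilon k/m\rfloor$ with probability at least $1-e^{-\varepsilon k}$.*

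*Proof.* Since $\alpha_q\ge1$, we may assume that $N\ge2$. Write $\mathcal V_\Phi$ as the span of independent Gaussian matrices $Z_1,\dots,Z_n$, and set
$$
W_0=k^{-1/2}[Z_1\ \cdots\ Z_N]\in M_{k,h}.
$$
By (G1), except with probability $2e^{-2\varepsilon k}$, the singular values of $W_0$ lie within $3C\sqrt\varepsilon$ of $1$. For small $\varepsilon$, this implies
$$
\|W_0^*W_0-I\|\le\nu:=\frac1{40K^2}.
$$

Let $Q$ be the projection onto the range of $W_0$, and let $\mathcal Y=\{Z_{N+1},\dots,Z_n\}^\perp$. Then $\mathcal Y$ is independent of $Q$, so Lemma IV.1 applies conditionally on $W_0$. The total failure probability is at most $6e^{-2\varepsilon k}\le e^{-\varepsilon k}$, by (2). Assume that no failure occurs.

Given a hermitian $D\in M_h$, apply Lemma IV.2 to $E=-\frac12W_0(W_0^*W_0)^{-1}D$, which has norm at most $\|D\|$. Since $\mathcal Y^\perp\subseteq\mathcal V_\Phi$, we obtain a matrix $\Delta$ with blocks in $\mathcal V_\Phi$ such that
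$$
W_0^*\Delta=-\tfrac12D,\qquad\|\Delta\|\le2K\|D\|.\tag{4}
$$

Recursively, put $D_t=W_t^*W_t-I$, choose $\Delta_t$ as in (4) for $D=D_t$, and set $W_{t+1}=W_t+\Delta_t$. Then
$$
D_{t+1}=(W_t-W_0)^*\Delta_t+\Delta_t^*(W_t-W_0)+\Delta_t^*\Delta_t .
$$
If $\|D_i\|\le2^{-i}\nu$ for all $i\le t$, then $\|W_t-W_0\|\le4K\nu$ and $\|\Delta_t\|\le2K\nu$. Consequently,
$$
\|D_{t+1}\|\le10K\nu\|\Delta_t\|\le20K^2\nu\|D_t\|=\tfrac12\|D_t\|.
$$
By induction, $W_t$ converges to an isometry $[X_1\ \cdots\ X_N]$ with blocks in $\mathcal V_\Phi$. Thus $X_i^*X_j=0$ for $i\ne j$ and $X_i^*X_i=I_m$ for all $i$, so $\alpha_q(\Phi)\ge N$. ∎

## V. Applications to capacity

We can now prove the main result.

**Theorem V.1.** *For all $n\le km$, almost every channel $\Phi$ of type $(n,k,m)$ satisfies*
$$
\frac{\tau k}{4u}\le\alpha(\Phi)\le\Theta(\Phi)\le\frac ku ,
$$
*and hence $\Theta(\Phi)\le4\alpha(\Phi)/\tau$. If $n>(k-u)m$, then almost surely*
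$$
\alpha(\Phi)=\lfloor k/u\rfloor\qquad\text{and}\qquad\Theta(\Phi)<\alpha(\Phi)+1 .
$$
*If, in addition, $u$ divides $k$, then almost surely $\Theta(\Phi)=\alpha(\Phi)=k/u$.*

*Proof.* By Proposition II.2 and Theorem III.4, almost surely $\alpha(\Phi^{\otimes r})\le k^r/u^r$ for all $r$. This gives the upper bound, and the lower bound is Proposition II.3 (i).

The condition $n>(k-u)m$ says that $um>c$. In that case Proposition II.3 (ii) gives $\alpha(\Phi)\ge\lfloor k/u\rfloor$, and the remaining assertions follow. ∎

**Theorem V.2.** *For each $\delta\in(0,1]$ there is $\varepsilon>0$ with the following property. If $n\ge\delta km$ and $m\le k$, then a random channel of type $(n,k,m)$ satisfies*
$$
\varepsilon\,\frac ku\le\alpha_q(\Phi)\le\Theta_q(\Phi)\le\Theta(\Phi)\le\frac ku
$$
*with probability at least $1-e^{-\varepsilon k}$.*

*Proof.* Only the first inequality remains to be shown. Let $\varepsilon_0$ be the constant of Theorem IV.3 for $\min\{\delta,1/2\}$. We claim that $\alpha_q(\Phi)\ge\lfloor\varepsilon_0k/(4u)\rfloor$ with probability at least $1-e^{-\varepsilon_0k}$. If $m\le4u$, this follows directly from that theorem.

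If $m>4u$, intersect $\mathcal V_\Phi$ with the copy of $M_{k,4u}$ occupying the first $4u$ columns. The intersection almost surely has dimension $4uk-c$, which exceeds $2uk$ by (1) and the assumption $m\le k$. Its distribution is invariant under the unitary group of $M_{k,4u}$. It is thus the matrix space of a random channel of type $(4uk-c,k,4u)$, and Theorem IV.3 proves the claim.

Since $\max\{1,\lfloor x\rfloor\}\ge x/2$, we may take $\varepsilon=\varepsilon_0/8$. ∎

**Corollary V.3.** *For each $\delta\in(0,1/2]$ there are $C_\delta,\varepsilon>0$ such that, if $\delta\le\tau\le1-\delta$, then with probability at least $1-e^{-\varepsilon k}$ both zero-error capacities $\log\Theta(\Phi)$ and $\log\Theta_q(\Phi)$ lie within $C_\delta$ of*
$$
\max\{0,\log(k/m)\}.
$$

*Proof.* By (1),
$$
\frac ku<\frac{k(k+m)}c=\frac{1+k/m}{1-\tau}\le\frac2\delta\max\{1,k/m\}.
$$
Combine this with Theorems V.1 and IV.3, and with the trivial bound $\alpha_q\ge1$. ∎

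For fixed output dimension and large environment, the regime of [10], the conclusion is more precise.

**Corollary V.4.** *Fix $k$ and $t\in(0,1)$ with $tk\notin\mathbb Z$, and put $v=\lceil(1-t)k\rceil$. Suppose that $n/(km)\to t$ as $m\to\infty$. For all large $m$, almost every channel of type $(n,k,m)$ satisfies*
$$
\lfloor k/v\rfloor=\alpha(\Phi)\le\Theta(\Phi)\le k/v ,
$$
*and $\Theta(\Phi)=1$ if $2v>k$.*

*Proof.* We have $c/m\to(1-t)k\in(v-1,v)$, while $s(k+m-s)/m\to s$ for each $s$. Hence $u=v$ and $um>c$ for large $m$. Apply Theorem V.1 and Proposition III.5. ∎

**Remark V.5.** **(i)** Regularisation can matter for almost every channel of a given type. If $k=5$ and $3m<n\le4(m-1)$, then $u=2$ and $\alpha(\Phi)=2$ almost surely. By Proposition II.3 (ii), each plane $\operatorname{span}\{e_i,e_{i+1}\}$, $i\in\mathbb Z_5$, supports an output. Shannon's pentagon code [1] then gives $\sqrt5\le\Theta(\Phi)\le5/2$.

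**(ii)** Duan [5] showed that a noiseless qubit can unlock an arbitrarily large capacity in a channel that has none. For random channels such gains are limited: Theorem III.4 and Proposition II.2 give, almost surely,
$$
\Theta(\Phi\otimes\mathrm{id}_{M_d})\le dk/u\quad\text{for all }d,\qquad\Theta(\Phi\otimes\overline\Phi)\le(k/u)^2 .
$$

**(iii)** By Proposition III.2, the conclusions of Theorem V.1 also hold for every channel with $\mathcal V_\Phi\subseteq\mathcal R_u$. This provides explicit examples.

**(iv)** We do not determine the order of $\Theta(\Phi)$ in general when $\tau\to0$, as happens for $n=k$ and growing $m$. Nor do we determine the order of $\Theta_q(\Phi)$ when both $m/k\to\infty$ and $\tau\to1$.

## Appendix: Comparing capacity bounds

We recall the general upper bounds on $\Theta(\Phi)$, writing $\mathcal S=\mathcal S_\Phi$.

- The bound $\widetilde\vartheta(\mathcal S)$ of [4] is at least $\vartheta(\mathcal S)=\max\{\|T\|:T\ge0,\ T-I\in\mathcal S^\perp\}$.
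- The bound $\widehat\theta(\mathcal S)$ of [8] is the infimum of the $t>0$ for which $t\Psi^*(\sigma)\ge I$ for some state $\sigma$ and some channel $\Psi$ with $\mathcal S_\Psi\subseteq\mathcal S$.
- The Haemers bound $\mathcal H(\mathcal S)$ of [9] is the least rank of a block matrix over $\mathcal S$ whose diagonal blocks sum to $I$. Requiring the matrix to be positive gives $\beta(\mathcal S)$ [7], so $\mathcal H\le\beta\le\gamma\le k$.

**Proposition A.1.** *Let $\Phi$ be a channel of type $(n,k,m)$.*

(i) *We have $\vartheta(\mathcal S)\ge n/m$ and $\widehat\theta(\mathcal S)\ge\sqrt{n/m}$.*

(ii) *The ordinary classical capacity of $\Phi$ is at least $\tau\log k-1$.*

(iii) *If $n\ge k+m-1$, then $\mathcal H(\mathcal S)=\beta(\mathcal S)=\gamma(\mathcal S)=k$ for almost every $\Phi$.*

*Proof.* (i) Let $T$ be an extreme point of the compact convex set defining $\vartheta(\mathcal S)$. No non-zero hermitian element of $\mathcal S^\perp$ is supported on its range, so $(\operatorname{rank}T)^2\le\dim\mathcal S\le m^2$. Since $\operatorname{tr}T=n$, we get $\|T\|\ge n/m$.

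Now suppose that $t\Psi^*(\sigma)\ge I$, where $\mathcal S_\Psi\subseteq\mathcal S$. Let $B_i$ be Kraus operators of $\Psi$, and let $\Psi^c(X)=[\operatorname{tr}(B_iXB_j^*)]_{i,j}$ be the complementary channel. Choose a hermitian orthonormal basis $(H_a)$ of $\mathcal S$, put $M=\sum_aH_a\otimes H_a$, and let $F$ be the flip operator. Then
$$
\|\Psi(I)\|_2^2=\sum_{i,j}\|B_i^*B_j\|_2^2=\sum_a\operatorname{tr}\big(\Psi^c(H_a)^2\big)=\operatorname{tr}\big(F\,(\Psi^c\otimes\Psi^c)(M)\big)\le\|M\|_1\le n\|M\|_2\le nm .
$$
Taking traces in $t\Psi^*(\sigma)\ge I$ gives $n\le t\operatorname{tr}(\sigma\Psi(I))\le t\sqrt{nm}$.

(ii) The operators $\Phi^*(e_ie_i^*)$, $1\le i\le k$, have rank at most $m$ and sum to $I$. Their norms therefore sum to at least $n/m$. Encode $i$ by a leading eigenvector of $\Phi^*(e_ie_i^*)$ and measure the output in the standard basis. This transmits $k$ equiprobable messages with success probability at least $\tau$, and Fano's inequality gives the claim.

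(iii) It suffices to show that almost surely every non-zero element of $\mathcal S$ has rank at least $k$. Consider the closed set of triples $(A,A',[X])$, with $A,A'\in M_{k,n}^m$ and $0\ne X\in M_m$, such that
$$
\operatorname{rank}\sum_{i,j}X_{i,j}(A_i')^{\mathsf T}A_j<k .
$$
Index from zero, write $(1-z)^{k-1}=\sum_{a<k}b_az^a$, and take
$$
A_j=\sum_{a<k}e_ae_{a+j}^{\mathsf T},\qquad A_i'=\sum_{a<k}b_ae_ae_{a+i}^{\mathsf T}.
$$
The matrix $\sum X_{i,j}(A_i')^{\mathsf T}A_j$ then corresponds to the non-zero polynomial $(1-\xi\zeta)^{k-1}\sum X_{i,j}\xi^i\zeta^j$. It has rank at least $k$ by Proposition III.2 (i), so this fibre is empty.

By Lemma III.3, the fibre over $(A,\overline A)$ is almost surely empty for Gaussian $A$. A random channel is obtained by multiplying each $A_i$ on the right by $(\sum_jA_j^*A_j)^{-1/2}$, which does not change the ranks in question. ∎

Thus, for $n\ge k+m-1$, the upper bound in Theorem V.1 is almost surely $\gamma(\Phi)/\mu(\Phi)$, the quantum complexity divided by the minimum output rank.

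Finally, let $m=k$ be a multiple of $4$ and let $n=9k^2/16$. Then $u>k/4$ and $c<km/2$. Theorem V.1, Proposition II.3 (ii) and Proposition A.1 give, almost surely,
$$
2\le\Theta(\Phi)<4,\qquad \mathcal H=\beta=\gamma=k,\qquad\widetilde\vartheta\ge\frac{9k}{16},\qquad\widehat\theta\ge\frac34\sqrt k .
$$

## References

[1] C. E. Shannon, "The zero error capacity of a noisy channel," *IRE Trans. Inf. Theory* 2 (1956).

[2] N. Alon, "Graph powers," in *Contemporary Combinatorics*, Bolyai Soc. Math. Stud. 10, 2002.

[3] L. Lovász, "On the Shannon capacity of a graph," *IEEE Trans. Inf. Theory* 25 (1979).

[4] R. Duan, S. Severini and A. Winter, "Zero-error communication via quantum channels, noncommutative graphs, and a quantum Lovász number," *IEEE Trans. Inf. Theory* 59 (2013).

[5] R. Duan, "Super-activation of zero-error capacity of noisy quantum channels," arXiv:0906.2527.

[6] T. S. Cubitt, J. Chen and A. W. Harrow, "Superactivation of the asymptotic zero-error classical capacity of a quantum channel," *IEEE Trans. Inf. Theory* 57 (2011), arXiv:0906.2547.

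[7] R. H. Levene, V. I. Paulsen and I. G. Todorov, "Complexity and capacity bounds for quantum channels," *IEEE Trans. Inf. Theory* 64 (2018), arXiv:1710.06456.

[8] G. Boreland, I. G. Todorov and A. Winter, "Sandwich theorems and capacity bounds for non-commutative graphs," *J. Combin. Theory Ser. A* 177 (2021).

[9] S. Gribling and Y. Li, "The Haemers bound of noncommutative graphs," arXiv:2002.02743.

[10] S. T. Belinschi, B. Collins and I. Nechita, "Almost one bit violation for the additivity of the minimum output entropy," arXiv:1305.1567.

[11] M. Fukuda and I. Nechita, "Additivity rates and PPT property for random quantum channels," arXiv:1411.6881.

[12] T. Cubitt, A. W. Harrow, D. Leung, A. Montanaro and A. Winter, "Counterexamples to additivity of minimum output $p$-Rényi entropy for $p$ close to 0," *Comm. Math. Phys.* 284 (2008).

[13] P. Hayden and A. Winter, "Counterexamples to the maximal $p$-norm multiplicativity conjecture for all $p>1$," *Comm. Math. Phys.* 284 (2008).

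[14] A. Montanaro, "Weak multiplicativity for random quantum channels," arXiv:1112.5271.

[15] E. Knill and R. Laflamme, "Theory of quantum error-correcting codes," *Phys. Rev. A* 55 (1997).

[16] J. Harris, *Algebraic Geometry: A First Course*, Springer, 1992.

[17] E. Knill, R. Laflamme and L. Viola, "Theory of quantum error correction for general noise," *Phys. Rev. Lett.* 84 (2000).

[18] R. M. Roth, "Maximum-rank array codes and their application to crisscross error correction," *IEEE Trans. Inf. Theory* 37 (1991).

[19] T. Cubitt, A. Montanaro and A. Winter, "On the dimension of subspaces with bounded Schmidt rank," *J. Math. Phys.* 49 (2008).

[20] B. S. Kashin, "Diameters of some finite-dimensional sets and classes of smooth functions," *Izv. Akad. Nauk SSSR Ser. Mat.* 41 (1977).

[21] L. M. Graves, "Some mapping theorems," *Duke Math. J.* 17 (1950).

[22] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

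[23] M. Ledoux, *The Concentration of Measure Phenomenon*, American Mathematical Society, 2001.
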